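# The Computational Price of Choosing Between Data Collection and Data Estimation in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker monitors $n$ exchangeable Markov nodes with $d$ states each. At every step it either pays to see their empirical distribution or relies on an estimate. The known dynamic program for this problem runs over all empirical distributions. We determine how much of that work is unavoidable when collections are reliable and the loss is the squared error in the average node value.

First, approximating the optimal discounted cost within an additive constant is PSPACE-complete, even when the nodes are independent copies of one explicitly given chain and the effective horizon is written in unary. Second, for fixed $d$ we find the exact exponent of $n$ in the complexity of near-optimal scheduling, up to factors polynomial in the horizon. It is $d-1$ for exchangeable noise. It is $(d-1)/2$ for independent noise with transition probabilities bounded away from zero. Neither class restricts how the dynamics depend on the empirical distribution.

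These two lower bounds are unconditional for simulator calls. They hold for running time, with the dynamics given by a circuit, under the randomized Strong Exponential Time Hypothesis. Under the same hypothesis, the exponent of $d$ for a fixed number $n\ge3$ of independent nodes is exactly $n$.

## I. Introduction

Fresh measurements of a network are expensive, and forecasts from old measurements degrade. Whoever operates the network must therefore decide when to measure again.

Arabneydi and Aghdam [1] formulated this decision for exchangeable Markov nodes. They showed that the last collected distribution and its age form a sufficient statistic, and they gave planning and learning algorithms on that space. With $n$ nodes and $d$ states per node there are $\binom{n+d-1}{d-1}$ empirical distributions. The algorithms are thus polynomial in $n$, with a degree that grows with $d$.

There are good reasons to hope for much better. The decision maker cannot influence the network, and each collection removes all uncertainty about the present. Any forecast, and the cost of any given strategy, can be evaluated by simulation without enumerating states. For independent nodes, the forecast and its error are just sums of $n$ single-node terms.

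Known hardness results do not settle the question. Those for partially observable Markov decision processes and restless bandits [2], [3] use actions that change the state. The multistage stochastic programs of [4] have decision-dependent distributions. In online matching [5], past decisions determine one of exponentially many sets of available vertices. The closest result is that of Krause and Guestrin [6]: adaptive observation selection is polynomial on a single chain and $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees, where the observer chooses among many variables. Here the observer chooses only when to look.

On the algorithmic side, sparse sampling [7] avoids enumerating states at a cost exponential in the horizon. For optimal stopping and online packing with uncontrolled inputs, efficient schemes exist at any fixed normalized accuracy [8], [9]. Our lower bounds concern a normalized accuracy that is inverse polynomial in the horizon.

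We show that the enumeration in [1] cannot be avoided in general, even for independent nodes. The main idea is to use the time of the last collection as a memory register. Rare random events make the expected cost of two consecutive collection times an arbitrary prescribed function of both. A schedule can then be forced to play the prover in the sum-check protocol [10]–[12]. That protocol is classical; our contribution is to realize it through observation times alone.

Section II gives the model, and Section III the main construction. Section IV treats independent nodes, and Section V treats many nodes with few states. Section VI concludes. The longer proofs are in the appendices.

### A. Notation

We write $\mathbb N_k=\{1,\dots,k\}$, $\mathbb 1(\cdot)$ for an indicator, and $\mathbb F_p$ for the field with $p$ elements. The set of empirical distributions of $n$ nodes is $\mathcal M(n)$. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial in its arguments and in the bit length of the numerical parameters. Its degree may depend on any quantity declared fixed.

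### B. Main contributions

1. Every finite game against recorded coins can be simulated by the timing of collections from independent nodes (Theorem 1).
2. For independent nodes, approximating the optimal cost is PSPACE-complete (Theorem 2).
3. The exponents below are exact, up to factors polynomial in the effective horizon (Theorems 3–5). SETH denotes the randomized Strong Exponential Time Hypothesis.

| Network | Fixed | Complexity | Lower bound |
|---|---|---|---|
| Independent nodes | $n\ge3$ | $d^{\,n}$ | time, under SETH |
| Exchangeable noise | $d\ge2$ | $n^{d-1}$ | simulator calls; time under SETH |
| I.i.d. noise, transition probabilities at least $c$ | $d\ge2$, $0<c<1/d$ | $n^{(d-1)/2}$ | simulator calls; time under SETH |

The algorithm in the last row needs only about the square root of the number of empirical distributions.

## II. Problem Formulation

Each of $n$ nodes has a state in a set $\mathcal S$ of size $d$. With $m_t\in\mathcal M(n)$ denoting their empirical distribution, the nodes evolve as
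$$s^i_{t+1}=f(s^i_t,m_t,w^i_t).$$
The noise vectors are i.i.d. over time, and $m_0$ is known. We consider three classes.

**Assumption 1 (exchangeable noise).** The variables $w^1_t,\dots,w^n_t$ are exchangeable.

**Assumption 2 (noisy nodes).** These variables are i.i.d., and the resulting transition probabilities satisfy $T(s',s,m)\ge c$ for a fixed $c\in(0,1/d)$.

**Assumption 3 (independent nodes).** These variables are i.i.d., and $T(s',s,m)=T(s',s)$ does not depend on $m$.

In each class, $m_t$ is a Markov chain. The quantity of interest is the average
$$z_t=\sum_{s\in\mathcal S}\varphi(s)m_t(s),\qquad \varphi:\mathcal S\to[0,1].$$

At time $t\ge1$, a strategy $g$ chooses $a_t\in\{0,1\}$ from its earlier observations and private randomness. It sees $m_t$ if $a_t=1$ and nothing otherwise. Let $\hat z_t$ be the conditional mean of $z_t$ given the observations up to time $t$. For a price $\ell\in(0,1]$ and a discount factor $\gamma\in(0,1)$, set
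$$J(g)=\mathbb E\sum_{t\ge1}\gamma^{t-1}\big[(z_t-\hat z_t)^2+\ell a_t\big],\qquad J^*=\inf_gJ(g).$$
This is the model of [1] with always-credible data, the conditional-mean estimator, and the action index shifted by one.

The *effective horizon* is $\Gamma=1/(1-\gamma)$. Each step costs at most $1$, so $\bar J:=J/\Gamma$ lies in $[0,1]$.

If the last collection returned $x$ and took place $y$ steps ago, the expected squared error is
$$r(x,y)=\mathrm{Var}(z_y\mid m_0=x)=\tfrac12\,\mathbb E(z_y-z'_y)^2, \tag{1}$$
where $z_y,z_y'$ come from independent runs started at $x$. The optimal cost over $h$ steps satisfies $V(x,0)=0$ and $V(x,h)=\min_{1\le\tau\le h+1}G(x,h,\tau)$, where
$$G(x,h,\tau)=\sum_{y=1}^{\tau-1}\gamma^{y-1}r(x,y)+\mathbb 1(\tau\le h)\Big(\gamma^{\tau-1}\ell+\gamma^{\tau}\,\mathbb E[V(m_\tau,h-\tau)\mid m_0=x]\Big). \tag{2}$$

### A. Problem statement

An *$\varepsilon$-planner* for a class is a randomized algorithm that receives an instance, receives the collected data as they arrive, and outputs actions. Its expected cost must be at most $J^*+\varepsilon$ on every instance of the class. Its complexity is the worst-case resource spent on one decision, with preprocessing charged to the first decision. It need not tabulate a strategy or compute the estimates. In an instance, $\Gamma$ is an integer written in unary.

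**Problem 1 (known model).** Find an $\varepsilon$-planner when the dynamics are given. Under Assumption 3, the input lists the matrix $T$ and the $n$ initial states. Under Assumption 2, it contains a circuit for $T$. Under Assumption 1, it contains a circuit that computes $m_{t+1}$ from $m_t$ and a uniform random integer in a given range.

**Problem 2 (unknown model).** Find an $\varepsilon$-planner when the dynamics are available only through a simulator. A call at any $m\in\mathcal M(n)$ returns an independent sample of the next empirical distribution. Calls may be made at any time.

Fix any $\alpha\in[0,1)$. All lower bounds are proved for $\varepsilon=\Gamma^\alpha$, and "planner" refers to this accuracy unless another is named. The choice $\alpha=0$ gives $\varepsilon=1$. For $\alpha=1$, every strategy would qualify.

## III. Collection Times as Memory

**Definition 1 (coin game).** A coin game has $K\ge2$ rounds, $W\ge2$ positions, and finitely many independent coins, each uniform on a set of size $p$. Each coin has a release round in $\mathbb N_K$, and the coins are divided into $n$ groups.

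For each $k<K$ there are a group $j(k)$ and a penalty $\pi_k(i,i')\in\{0,1\}$, defined for $i,i'\in\mathbb N_W$. The penalty may depend on the coins of group $j(k)$ released in rounds up to $k$.

The player chooses $i_1,\dots,i_K\in\mathbb N_W$, where $i_k$ depends only on coins released before round $k$. The value of the game is
$$\mathrm{val}=\min\ \mathbb E\sum_{k<K}\pi_k(i_k,i_{k+1}).$$

**Theorem 1.** *Consider a coin game with $n$ groups of at most $R_0$ coins each. Let $\Delta$ be the reciprocal of a positive integer, and put*
$$N=KW+1,\qquad \beta=\frac{\Delta^2}{2^{14}n^3N^4}.$$
*The network constructed below satisfies Assumption 3 and has $n$ nodes and $d\le6nN^2p^{R_0}$ states. There is a number $\theta$ such that, whenever $1-\gamma\le\beta/(16N^2)$,*
$$\Big|\bar J^*-\theta-\frac{\beta}{\Delta}\,\mathrm{val}\Big|\le\frac\beta8. \tag{3}$$
*The number $\theta$ is the mean of an explicit function of $m_1,\dots,m_N$ with values in $[-1,1]$.*

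*Construction.* Set
$$\eta=\frac{\Delta}{64N^2},\qquad \sigma=\frac1{16nN},\qquad \kappa=\frac1{16n^2},\qquad \ell=\frac\kappa2 .$$
Every node returns to its initial state, where $\varphi=1/2$, at multiples of $N$. The other times of a period form $K$ windows of $W$ slots. Slot $i$ of window $k$ is the time $t(k,i)=(k-1)W+i$.

The state of node $j$ consists of $j$, the time modulo $N$, and the following items.

- **Coins.** The node stores the released coins of group $j$. A coin of round $k$ is drawn at time $t(k,1)$.
- **Alarm.** For $k<K$ and $2\le l\le W$, node $j(k)$ draws an independent Bernoulli$(\eta)$ variable $A_{k,l}$ at time $t(k,l)$. The value $1$ is an alarm. Each node records only the time of its first alarm in the period. Let $\hat A_{k,l}$ indicate that $(k,l)$ is recorded.
- **Sign.** Node $1$ draws a fair sign at the first slot of each window and keeps it through that window. Let $\chi_t$ equal this sign at the last slot of the window and $0$ at other times.
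- **Flicker.** At every slot, the node draws $\zeta^j_t$. It equals $+1$ or $-1$ with probability $v^j_t/2$ each, and $0$ otherwise.

The value of node $j$ is $\varphi=\frac12+\frac14\big(\zeta^j_t+\mathbb 1(j=1)\chi_t\big)$.

It remains to specify $v^j_t$. Define
$$\partial_{k,l}(i')=\pi_k(l-1,i')-\pi_k(l,i'),\qquad \mu_{k,l}=\min_{i'}\partial_{k,l}(i').$$
Round $k<K$ attaches a charge $u_k(i)$ to time $t(k,i)$ and a charge $u'_k(i')$ to time $t(k+1,i')$, where
$$u_k(i)=-\eta\sum_{l=2}^{i}\mu_{k,l},\qquad u'_k(i')=\eta\,\pi_k(W,i')+\sum_{l=2}^W\hat A_{k,l}\,\partial_{k,l}(i'). \tag{4}$$
Let $U^j_t$ be the sum of the charges attached to time $t$ by rounds with $j(k)=j$. It is determined by the time and by the coins and alarm of node $j$. Also $|U^j_t|\le\eta W+1\le2$. Put
$$v^j_t=\sigma(2-U^j_t)\in[0,4\sigma].$$

The nodes evolve independently. Since the label $j$ is part of the state, they share one time-homogeneous transition matrix.

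*Proof.* See Appendix A. ∎

The signs force one collection per window, and the flickers make a collection slightly more valuable where the charge is low. The alarms are what couple consecutive slots.

**Example 1.** Let $W=2$ and $\pi(i,i')=\mathbb 1(i=i')$, so that the player should alternate. Then $u=(0,\eta)$ and $u'=(0,\eta)+A\,(1,-1)$. After collecting in slot 1, the decision maker has not seen $A$. The expected total charges for the two next slots are $(\eta,0)$. In slot 2 it pays $\eta$ but sees $A$, and it recovers $\eta$ on average by reacting to an alarm. Its two choices for the no-alarm case then have expected total charges $(0,\eta)+O(\eta^2)$. These are the two rows of $\eta\pi$.

Call a network a *$(\theta,\beta)$-test* for a statement if $\bar J^*\le\theta+\beta/4$ when the statement is true and $\bar J^*\ge\theta+3\beta/4$ when it is false.

**Lemma 1.** *Consider a $(\theta,\beta)$-test with $\Gamma^{1-\alpha}\ge8/\beta$, and suppose $\theta$ is known within $\beta/32$. Then the statement can be decided with bounded error using $\mathrm{poly}(\Gamma)$ decisions of a planner and $\mathrm{poly}(\Gamma)$ further simulator calls.*

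*Proof.* The planner's normalized cost is at most $\theta+3\beta/8$ if the statement is true, and at least $\theta+3\beta/4$ otherwise. Simulate the network under the planner for $\Gamma^2$ steps, estimating each squared error by (1). The omitted tail of $\bar J$ is at most $e^{-\Gamma}\le\beta/16$. Averaging $O(\beta^{-2})$ runs makes the sampling error at most $\beta/32$ with probability $0.9$. The total error is at most $\beta/8$, which is less than half the gap. ∎

For the networks of Theorem 1, $O(\beta^{-2})$ simulated periods give the required estimate of $\theta$.

## IV. Networks of Independent Nodes

### A. Games from the sum-check protocol

Let $Q$ be a multivariate polynomial over $\mathbb F_p$. Put $Q_R=Q$, and for $r=R,\dots,1$ define
$$Q_{r-1}(\mathbf x)=\Psi_r\big(Q_r^{\mathbf x},\,x_{\iota(r)}\big). \tag{5}$$
Here $\Psi_r$ is a given map and $\iota(r)$ is the index of a variable. The univariate polynomial $Q^{\mathbf x}_r$ is obtained from $Q_r$ by fixing all other variables according to $\mathbf x$. Suppose every $Q_r^{\mathbf x}$ has degree at most $D<p$.

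The next lemma restates the protocol of [10]–[12] as a coin game. Shamir [11] already observed that the verifier needs little memory if it may reread its coins.

**Lemma 2.** *For each $e_0\in\mathbb F_p$ there is a coin game with $R$ coins, each uniform on $\mathbb F_p$, such that $\mathrm{val}=0$ if $Q_0(\mathbf 0)=e_0$, and $\mathrm{val}\ge(1-D/p)^R$ otherwise. It can be taken in either of two forms.*

*(a) There is one group, $W=p^{D+1}$ and $K=2R+2$. The game depends on $Q$ only through its value at one point determined by the coins.*

*(b) If $Q$ is a product of $M$ factors with at most $k_0$ variables each, then $W=p^{D+k_0+2}$ and $K=O(R+k_0M)$. Each penalty reads at most one coin, so the coins may be grouped arbitrarily.*

*Proof.* See Appendix B. ∎

The *arithmetization* of a formula in conjunctive normal form (CNF) is
$$\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big),$$
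with $\neg X$ read as $1-X$.

### B. PSPACE-completeness

**Theorem 2.** *Consider Problem 1 under Assumption 3. Computing $J^*$ within $\Gamma^\alpha$ is PSPACE-hard and can be done in polynomial space. A polynomial-time planner exists only if $\mathrm{PSPACE}=\mathrm{BPP}$.*

*Proof.* Deciding quantified Boolean formulas with a 3-CNF matrix is PSPACE-complete. We may assume that each variable occurs at most five times. To arrange this, replace its occurrences by fresh innermost existential variables, joined to it by a chain of equivalences.

Let there be $\nu$ variables, and let $Q$ be the arithmetization of the matrix. Following [12], remove the quantifiers from the inside out, and linearize all variables before each removal. The maps $\Psi(P,x)$ for linearization, $\forall$ and $\exists$ are, respectively,
$$(1-x)P(0)+xP(1),\qquad P(0)P(1),\qquad 1-(1-P(0))(1-P(1)).$$
This gives a sequence (5) with $R=\nu(\nu+1)$ and $D=5$. The constant $Q_0$ is the truth value of the formula.

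Choose a prime $p\in[10R,20R]$, and apply Lemma 2(b) with $e_0=1$ and one coin per group. A true formula gives $\mathrm{val}=0$, and a false one gives $\mathrm{val}\ge1/2$. Apply Theorem 1 with $\Delta=1/2$ and
$$\Gamma=\big\lceil(16N^2/\beta)^{1/(1-\alpha)}\big\rceil. \tag{6}$$
The network is constructed in polynomial time. By (9) in Appendix A, $\theta$ is computed exactly in polynomial time from the single-node marginals.

An estimate of $J^*$ within $\Gamma^\alpha$ determines $\bar J^*$ within $\beta/16$. By (3), it decides the formula. Lemma 1 gives the claim about planners.

For membership, $V(m_0,\Gamma^2)$ is within $\Gamma e^{-\Gamma}<1/2$ of $J^*$. Evaluate (2) depth-first, enumerating joint node states and keeping each level accurate to $1/(2\Gamma^2)$. The recursion has depth at most $\Gamma^2$ and uses polynomial space per level. ∎

**Corollary 1.** *Suppose that every such instance has a $\Gamma^\alpha$-optimal strategy whose first $\Gamma^2$ actions are computed from the history by a circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$.*

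*Proof.* Merlin sends the circuit, and Arthur estimates its cost as in Lemma 1. For a false formula, every strategy has normalized cost at least $\theta+7\beta/8$. ∎

Thus, unless that collapse occurs, no family of compact and efficiently evaluated rules always contains a near-optimal strategy.

### C. A fixed number of nodes

SETH [13], in its randomized form, states that for every $\delta>0$ there is $k_0$ such that $k_0$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)\nu})$.

For large $\nu$, let $p$ be a prime in $(\nu,2\nu]$, and set
$$\lambda=\Big\lfloor\log_2\frac{\nu}{\log_2^4\nu}\Big\rfloor,\quad b=2^\lambda,\quad R=\Big\lceil\frac\nu\lambda\Big\rceil,\quad D=\Big\lfloor\frac{\nu}{\log_2^2\nu}\Big\rfloor,\quad \Delta=2^{-R}.$$
These choices give
$$b^R\ge2^\nu,\qquad p^R=2^{\nu+o(\nu)},\qquad p^D=2^{o(\nu)},\qquad (1-D/p)^R\ge\Delta=2^{-o(\nu)}. \tag{7}$$

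Let $\mathbb B=\{0,\dots,b-1\}\subset\mathbb F_p$. For $Q$ in $R$ variables, take $\iota(r)=r$ and $\Psi_r(P,\cdot)=\sum_{x\in\mathbb B}P(x)$. Then $Q_0=\sum_{\mathbb B^R}Q$. We call the game of Lemma 2 with $e_0=0$ the *summation game* of $Q$. It has $R$ coins and gap $\Delta$. Accepting this small gap is what keeps the total entropy of the coins at $\nu+o(\nu)$ bits.

A *counting statement* asserts that $p$ divides the number of solutions of a given $k_0$-CNF with $\nu$ variables, each occurring at most $\log_2\nu$ times.

**Lemma 3.** *For fixed $k_0$, each counting statement has a summation game of form (b), with $N=2^{o(\nu)}$, whose value is $0$ if the statement is true and at least $\Delta$ otherwise. Under SETH, there is no $\delta>0$ such that, for every $k_0$, counting statements can be decided with bounded error in time $2^{(1-\delta)\nu+o(\nu)}$.*

*Proof.* Pad the variables to $R$ blocks of size $\lambda$. This multiplies the count by a power of two and preserves divisibility by $p$. In the arithmetization, replace the $i$th variable of block $r$ by the polynomial in $X_r$, of degree less than $b$, that returns the $i$th binary digit on $\mathbb B$. The resulting $Q$ has degree at most $\lambda(b-1)\log_2\nu$, hence at most $D$, in each variable. Its sum over $\mathbb B^R$ is the padded count modulo $p$. Lemma 2(b) and (7) give the first claim.

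For the second claim we use the sparsification lemma [14]. For any $\delta'>0$, it writes a $k_0$-CNF, in time $2^{\delta'\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\delta'\nu}$ $k_0$-CNFs with $O(\nu)$ clauses each. In each of these, only $o(\nu)$ variables occur more than $\log_2\nu$ times. Branch on those variables.

By the prime number theorem, the product of the primes in $(\nu,2\nu]$ is $e^{\nu+o(\nu)}>2^\nu$. A remaining formula is therefore unsatisfiable exactly when its counting statements hold for all these primes. Take $\delta'=\delta/2$ and reduce the error by repetition. The assumed algorithm would then contradict SETH. ∎

**Theorem 3.** *Fix $n\ge3$ and $\delta\in(0,1)$, and assume SETH. Under Assumption 3, no planner for Problem 1 runs in time $d^{\,n-\delta}\mathrm{poly}(\Gamma)$.*

*Proof.* Divide the coins of the game in Lemma 3 evenly among $n$ groups. Apply Theorem 1 with $\Gamma$ as in (6). Then $d\le2^{\nu/n+o(\nu)}$ and $\Gamma=2^{o(\nu)}$. Writing the matrix takes time $d^22^{o(\nu)}\le2^{2\nu/3+o(\nu)}$. By Lemma 1, the planner decides the counting statement in additional time $2^{(1-\delta/n)\nu+o(\nu)}$. The saving in the exponent does not depend on $k_0$, which contradicts Lemma 3. ∎

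## V. Networks with Many Nodes: Exact Exponents

### A. Upper bounds

**Theorem 4.** *Let $\varepsilon\in(0,1]$. Problem 2 has $\varepsilon$-planners whose total numbers of simulator calls and arithmetic operations are at most:*

*(a) $|\mathcal M(n)|\,\mathrm{poly}(\Gamma,1/\varepsilon,\log|\mathcal M(n)|)$ under Assumption 1;*

*(b) $n^{(d-1)/2}\,\mathrm{poly}(\Gamma,1/\varepsilon,\log n)$ under Assumption 2, for fixed $d$ and $c$.*

*Proof.* See Appendix C. ∎

Part (a) is standard sampled dynamic programming, as in [15]. For a fixed number $n\ge2$ of independent nodes it takes time $d^n\,\mathrm{poly}(\Gamma,1/\varepsilon,\log d)$, which matches Theorem 3.

Part (b) merges distributions whose successors have nearly equal first and second moments. Such moment-based covers are familiar from the study of Poisson multinomial distributions [16], [17]. No continuity of $T$ in $m$ is needed.

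The same bounds hold for Problem 1, up to factors polynomial in the circuit size. Under Assumption 2, a simulator call requires only a fixed number of binomial samples, and each takes time polylogarithmic in $n$ [18].

### B. Matching lower bounds

Fix $d\ge2$. Put $d_*=d-1$ under Assumption 1, and $d_*=(d-1)/2$ under Assumption 2.

**Lemma 4.** *Consider a summation game with $N=2^{o(\nu)}$ and all coins in one group. Take the one-node network of Theorem 1 for this game. In each of the two classes there is a network with $d$ states per node that is a $(\theta',\beta')$-test for "$\mathrm{val}=0$" and satisfies*
$$n^{d_*}\le2^{\nu+o(\nu)},\qquad \Gamma=2^{o(\nu)},\qquad \Gamma^{1-\alpha}\ge8/\beta'.$$
*The pair $(\theta',\beta')$ is a known multiple of $(\theta,\beta)$. One step of this network requires at most one step of the one-node network and $2^{o(\nu)}$ further operations. Its size, initial state, node values, price and horizon do not depend on the penalties of the game.*

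*Proof.* See Appendix D. ∎

**Theorem 5.** *Fix $d\ge2$, $\delta\in(0,d_*)$, and either Assumption 1 or Assumption 2.*

*(a) No planner for Problem 2 uses at most $n^{d_*-\delta}\mathrm{poly}(\Gamma)$ simulator calls per decision, whatever its computing power.*

*(b) Under SETH, no planner for Problem 1 runs in time $n^{d_*-\delta}\mathrm{poly}(\Gamma,\text{circuit size})$.*

*Proof.* (b) Apply Lemma 4 to the game of Lemma 3. The charges (4) are computable in time $2^{o(\nu)}$, so the dynamics have circuits of that size. By Lemma 1, the planner would decide counting statements in time $2^{(1-\delta/d_*)\nu+o(\nu)}$. This contradicts Lemma 3.

(a) Let $Q$ be an unknown polynomial in $R$ variables, of degree at most $2(b-1)\le D$ in each, whose sum over $\mathbb B^R$ is $0$ or $1$. Apply Lemma 4 to its summation game of form (a). The explicit input of the planner does not depend on $Q$, and each simulator call needs at most one evaluation of $Q$. By Lemma 1, including the estimation of $\theta$, the planner would determine the sum with bounded error from
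$$2^{(1-\delta/d_*)\nu+o(\nu)}<b^R$$
evaluations.

This is impossible, by the following argument from [19], [20]. Let $Y$ be a set of fewer than $b^R$ points. The polynomials of degree less than $b$ in each variable form a space of dimension $b^R$, so a nonzero one vanishes on $Y$. It is nonzero at some $\mathbf x\in\mathbb B^R$. Multiply it by the Lagrange indicator of $\mathbf x$ on $\mathbb B^R$, and rescale. The result $P$ has degree at most $2(b-1)$ in each variable, vanishes on $Y$, and has sum $1$.

Now fix the random choices of the algorithm and a transcript with query set $Y$. The map $Q\mapsto Q+P$ is a bijection between the polynomials of sum $0$ and those of sum $1$ that produce this transcript. Hence the transcript has the same law whether $Q$ is uniform among polynomials of sum $0$ or among those of sum $1$. ∎

**Remark 1.** In the instances of Theorem 5, $\Gamma=n^{o(1)}$. Any forecast over $\mathrm{poly}(\Gamma)$ steps, and the cost of any given strategy, can therefore be estimated to the relevant accuracy with $n^{o(1)}$ simulator calls. The whole factor $n^{d_*}$ is due to choosing the collection times.

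## VI. Conclusions

Deciding when to observe an uncontrolled network can be PSPACE-hard even when its nodes are independent. For a fixed number of states, the exponent of the number of nodes is exactly $d-1$, so the exponent of the planning space in [1] cannot be improved for that class. Independent, nondegenerate noise halves the exponent.

The results have definite limits. The lower bounds use reliable collections and so apply to any formulation containing that case, while the upper bounds are proved only for it. The independent nodes in the hard instances start in different states. The interactions used in Theorem 5 are not uniformly Lipschitz in $m$. None of the lower bounds concerns a fixed relative error.

## References

[1] J. Arabneydi and A. G. Aghdam, "Data collection versus data estimation: A fundamental trade-off in dynamic networks," *IEEE Trans. Netw. Sci. Eng.*, 2020, doi:10.1109/TNSE.2020.2966504.

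[2] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

[3] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[4] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Math. Program.*, vol. 106, 2006.

[5] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," *Proc. ACM EC*, 2021.

[6] A. Krause and C. Guestrin, "Optimal value of information in graphical models," *J. Artif. Intell. Res.*, vol. 35, 2009.

[7] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, vol. 49, 2002.

[8] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.

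[9] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[10] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, 1992.

[11] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[12] A. Shen, "IP = PSPACE: Simplified proof," *J. ACM*, vol. 39, 1992.

[13] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[14] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[15] M. Kearns and S. Singh, "Finite-sample convergence rates for Q-learning and indirect algorithms," *Adv. Neural Inf. Process. Syst. 11*, 1999.

[16] G. Valiant and P. Valiant, "A CLT and tight lower bounds for estimating entropy," ECCC Report TR10-179, 2010.

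[17] C. Daskalakis, G. Kamath, and C. Tzamos, "On the structure, covering, and learning of Poisson multinomial distributions," *Proc. IEEE FOCS*, 2015.

[18] M. Farach-Colton and M.-T. Tsai, "Exact sublinear binomial sampling," *Algorithmica*, vol. 73, 2015.

[19] A. Juma, V. Kabanets, C. Rackoff, and A. Shpilka, "The black-box query complexity of polynomial summation," *Comput. Complexity*, vol. 18, 2009.

[20] S. Aaronson and A. Wigderson, "Algebrization: A new barrier in complexity theory," *ACM Trans. Comput. Theory*, vol. 1, 2009.

## Appendix A: Proof of Theorem 1

There are at most $n$ labels, $N$ times, $p^{R_0}$ coin values, $N$ alarm records, two signs and three flickers. This gives the bound on $d$.

**Part 1: cost of one period.** Let $C(g)$ be the expected undiscounted cost of times $1,\dots,N$, divided by $\kappa$. We have
$$z_t=\tfrac12+\sqrt\kappa\,\Big(\chi_t+\sum_j\zeta^j_t\Big).$$
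Given everything else drawn up to time $t$, the flickers at $t$ are independent with mean zero. Their total variance is $v_t=\sum_jv^j_t$. At the last slot of a window, the sign is known if that window contains a collection. Otherwise it is independent of the observations. Hence
$$C(g)=\mathbb E\Big[\tfrac12\#\{\text{collections}\}+\#\{\text{windows with no collection}\}+\sum_{t<N}(1-a_t)v_t\Big]. \tag{8}$$
The last sum always lies in $[0,4\sigma nN]=[0,1/4]$.

Call a schedule *regular* if it collects exactly once in each window and at no other time. The first two terms of (8) total $K/2$ for a regular schedule, and at least $K/2+1/2$ for any other.

Fix the private randomness of $g$. Nothing is observed between collections, so the time of the next collection is determined at the previous one, or at time $0$. Define $g'$ to follow $g$ as long as the next collection lies in the next window. At the first failure, $g'$ collects at the first slot of each remaining window. It makes no collection after its $K$th.

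The strategy $g'$ is always regular. On any path where it differs from $g$, the schedule of $g$ is irregular, and the bracket in (8) is smaller for $g'$. We may therefore restrict attention to regular strategies.

For a regular strategy with slots $i_1,\dots,i_K$, equation (8) becomes $C(g)=C_0+\sigma\,\mathbb E\,\mathcal U$, where
$$\mathcal U=\sum_{k<K}\big(u_k(i_k)+u'_k(i_{k+1})\big)$$
and
$$C_0=\frac K2-2\sigma nK+\mathbb E\sum_{t<N}\sum_j(\zeta^j_t)^2,\qquad \theta:=\frac{\kappa C_0}N. \tag{9}$$
This $\theta$ has the form stated in the theorem.

**Part 2: the charges reproduce the game.** We claim that
$$\big|\min\mathbb E\,\mathcal U-\eta\,\mathrm{val}\big|\le4\eta^2N^2. \tag{10}$$

Generate the flickers from independent uniform variables. Condition on these variables, on the signs and on the private randomness. The coins and alarm variables keep their law. Now $i_1$ is fixed, and $i_{k+1}$ is a function of the coins and alarm variables drawn up to time $t(k,i_k)$.

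Let $i^\circ_1,\dots,i^\circ_K$ be the slots chosen with the same coins and with all alarm variables set to zero. These form an admissible strategy in the coin game.

The terms of $\mathcal U$ without a factor $\hat A$ have total absolute value at most $\eta N$. Some alarm occurs with probability at most $\eta N$. Replacing $i$ by $i^\circ$ in these terms therefore changes their expectation by at most $2\eta^2N^2$.

Next consider a term $\hat A_{k,l}\partial_{k,l}(i_{k+1})$. Let $i^{k,l}_{k+1}$ be the slot chosen when $(k,l)$ is the only alarm. Given $A_{k,l}=1$, another alarm occurs with probability at most $\eta N$, independently of the coins. Thus
$$\Big|\mathbb E\big[\hat A_{k,l}\partial_{k,l}(i_{k+1})\big]-\eta\,\mathbb E\,\partial_{k,l}(i^{k,l}_{k+1})\Big|\le2\eta^2N.$$
There are fewer than $N$ such terms.

When $(k,l)$ is the only alarm, the slot in window $k$ is $i_k^\circ$, since it was chosen before that window. If $l>i^\circ_k$, the alarm is not seen at this collection, and $i^{k,l}_{k+1}=i^\circ_{k+1}$. If $l\le i^\circ_k$, we use
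$$\partial_{k,l}(i^{k,l}_{k+1})\ge\mu_{k,l}. \tag{11}$$

The terms $\eta\mu_{k,l}$ cancel $u_k(i^\circ_k)$. The remaining terms telescope, because
$$\pi_k(W,i')+\sum_{l>i}\partial_{k,l}(i')=\pi_k(i,i').$$
Consequently
$$\mathbb E\,\mathcal U\ge\eta\,\mathbb E\sum_{k<K}\pi_k(i^\circ_k,i^\circ_{k+1})-4\eta^2N^2\ge\eta\,\mathrm{val}-4\eta^2N^2.$$

For the reverse inequality, note that $m_t$ reveals every node's state, since the labels are distinct. Follow an optimal game strategy until an alarm is seen. If the collection in window $k$ shows an alarm $(k,l)$, choose the next slot to minimize $\partial_{k,l}$. In all other cases after an alarm is seen, choose arbitrarily. Then (11) is an equality, and the same estimates give $\mathbb E\,\mathcal U\le\eta\,\mathrm{val}+4\eta^2N^2$. This proves (10).

**Part 3: discounting.** Periods are independent and start from a known state. Hence $\bar J^*$ is the minimum one-period cost with weights
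$$\varpi_t=\gamma^{t-1}\Big/\sum_{s=1}^N\gamma^{s-1}.$$
These weights sum to one and differ from each other by at most $N(1-\gamma)$. Each step costs at most $1$, so
$$\Big|\bar J^*-\frac\kappa N\min_gC(g)\Big|\le N^2(1-\gamma)\le\frac\beta{16}.$$
Finally, $\kappa\sigma\eta/N=\beta/\Delta$ and $4\eta N^2=\Delta/16$. Combining these identities with (9) and (10) gives (3). ∎

## Appendix B: Proof of Lemma 2

The coin $\xi_r$ is released in round $2r$. Put $\mathbf x^0=\mathbf 0$, and obtain $\mathbf x^r$ from $\mathbf x^{r-1}$ by replacing coordinate $\iota(r)$ with $\xi_r$.

Positions are vectors over $\mathbb F_p$, with unused coordinates ignored. The position in round $2r$ represents a polynomial $P_r$ of degree at most $D$. The position in round $2r+1$ represents a claim $e_r\in\mathbb F_p$. The first position is ignored, and the given $e_0$ is used in its place. The penalties are
$$\pi_{2r-1}=\mathbb 1\big(\Psi_r(P_r,x^{r-1}_{\iota(r)})\ne e_{r-1}\big),\qquad \pi_{2r}=\mathbb 1\big(e_r\ne P_r(\xi_r)\big).$$
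Each reads at most one released coin.

The remaining rounds check that $e_R=Q(\mathbf x^R)$. In form (a), one penalty does this directly.

In form (b), the position stores $e_R$, a running product, and $k_0$ further field elements. One round initializes the product. For each factor of $Q$, at most $k_0$ rounds copy its arguments, one coin at a time, and one round multiplies the product by that factor. Any departure from these prescribed updates is penalized. The last round penalizes a difference between the product and $e_R$.

If $Q_0(\mathbf 0)=e_0$, the choices $P_r=Q_r^{\mathbf x^{r-1}}$ and $e_r=Q_r(\mathbf x^r)$, followed by the prescribed updates, are admissible and incur no penalty.

Otherwise the initial claim is false. Suppose that $e_{r-1}\ne Q_{r-1}(\mathbf x^{r-1})$ and $\pi_{2r-1}=0$. Then $P_r\ne Q_r^{\mathbf x^{r-1}}$ by (5). Both polynomials are fixed before $\xi_r$ is released, so they differ at $\xi_r$ with conditional probability at least $1-D/p$. In that event, either $\pi_{2r}=1$ or $e_r\ne Q_r(\mathbf x^r)$.

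By induction, with probability at least $(1-D/p)^R$, either a penalty has occurred or $e_R$ is false. A false $e_R$ forces a penalty in the final check. ∎

## Appendix C: Proof of Theorem 4

Let $H=\lceil\Gamma\ln(2\Gamma/\varepsilon)\rceil$. The cost after time $H$ is at most $\varepsilon/2$, and the planner makes no collections then. Let $\delta=\varepsilon/(CH^3)$ for a sufficiently large constant $C$.

**Part 1: cells.** We assign distributions to cells so that two members of one cell have next-step laws within $O(\delta)$ in total variation. For part (a), the cells are single points. The same choice proves (b) when $n\le\delta^{-7}$, so suppose that $n>\delta^{-7}$.

Under Assumption 2, keep only the first $d-1$ coordinates. The *signature* of $m$ consists of the mean and covariance of $\sqrt n\,m_1$ given $m_0=m$. The mean lies in $[0,\sqrt n]^{d-1}$.

The covariance has eigenvalues in $[c^2,1]$. For the lower bound, a node with transition probabilities $p_s\ge c$ contributes, in a direction $\mathbf a\in\mathbb R^{d-1}$, a variance of at least $\sum_{s<d}p_sp_da_s^2\ge c^2\|\mathbf a\|_2^2$.

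We use the central limit theorem of [16, Theorem 4]. Consider a sum of $n$ independent vectors in $\mathbb R^k$, each equal to zero or a standard unit vector, whose covariance has least eigenvalue $\varsigma^2$. Its law is within
$$O\big(k^{4/3}\varsigma^{-1/3}(1+\log n)^{2/3}\big)$$
in total variation of the Gaussian with the same mean and covariance, rounded to the integer lattice.

Here $\varsigma^2\ge c^2n$, so this distance is $O(n^{-1/7})=O(\delta)$. If two signatures differ entrywise by $O(\delta)$, the corresponding Gaussians have relative entropy $O(\delta^2)$. By Pinsker's inequality, the two next-step laws are then within $O(\delta)$.

The centered coordinates of $\sqrt n\,m_1$ are sub-Gaussian with an absolute constant. Thus $O(\delta^{-2}\log(1/\rho))$ simulator calls estimate the signature within $\delta$, except with probability $\rho$. Clip the estimate to the known range and round it to a grid of mesh $\delta$. The grid point is the cell. There are $O(n^{(d-1)/2}\delta^{-d^2})$ cells.

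By (1) and (2), $G(m,h,\tau)$ depends on $m$ only through its next-step law. It is $h$-Lipschitz in that law for total variation. It therefore varies by $O(H\delta)$ within a cell.

**Part 2: memoized recursion.** To answer a request $(m,h)$ with $h\ge1$, find the cell of $m$. If the table has an entry for this cell and $h$, return it. Otherwise, simulate a batch of fresh pairs of trajectories from $m$. Use (1), (2) and recursive requests to estimate all $G(m,h,\tau)$, and store the minimum and a minimizer.

The table has at most $H$ entries per cell. By Hoeffding's inequality and a union bound, batches of size polynomial in $H$, $1/\delta$ and the logarithm of the number of cells ensure the following, with probability at least $1-\delta$:

- every signature estimate is within $\delta$;
- every batch average, evaluated with the true $V$ in place of the recursive estimates, is within $\delta$ of its mean.

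On this event, induction on $h$ shows that the estimates for a cell are within $O(hH\delta)$ of $G(m,h,\tau)$ for every $m$ assigned to that cell.

At time $0$ and after each collection, the planner requests the current distribution and remaining horizon. It then waits for the stored delay. Its expected excess cost over $V(m_0,H)$ is the expected discounted sum of the differences $G-V$ at these decisions.

There are at most $H$ such differences. Each is $O(H^2\delta)$ on the good event and at most $H$ otherwise. The total is $O(H^3\delta)\le\varepsilon/2$. Counting table entries gives both complexity bounds. ∎

## Appendix D: Proof of Lemma 4

The one-node network has a state set $\mathcal X$ with $|\mathcal X|\le2^{\nu+o(\nu)}$, and its values $\varphi$ are multiples of $1/4$. At most one coin is drawn per step. Its transitions can therefore be written as
$$x_t=F(x_{t-1},e_t),$$
with independent seeds $e_t$ uniform on $\{0,\dots,L-1\}$, where $L=2^{o(\nu)}$.

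**Part 1: code points.** Let $\mathcal Y=\mathcal X\times\{0,1\}$ and $\psi(x,j)=j\varphi(x)$. Put $B=\lceil|\mathcal Y|^{1/(d-1)}\rceil$. Number the elements $y\in\mathcal Y$ by base-$B$ digits $y^{(1)},\dots,y^{(d-1)}$.

Under Assumption 1, set $c=1/(2d)$. In either class, fix the reciprocal $\omega$ of an integer such that $d\omega\le1/d-c$. Let $\Lambda\ge\max(16,L)$ be a multiple of $8$, to be chosen below. Define a distribution $\bar m_y$ on $\mathbb N_d$ by
$$\bar m_y(i)=\frac1d+\omega\Big(\mathbb 1(i=1)\frac{\psi(y)}2+\frac{y^{(i)}}{B\Lambda}\Big),\qquad i<d.$$

All $d$ coordinates are at least $c$. Distinct code points are at least $\omega/(B\Lambda)$ apart in the supremum norm. They belong to $\mathcal M(n_0)$ for $n_0=dB\Lambda/\omega$.

Give state $1$ the value $1$ and all other states the value $0$. Set the price to $\omega^2\ell/4$. If $m_t$ is within $\omega/(3B\Lambda)$ of $\bar m_y$, then
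$$z_t=\frac1d+\frac\omega2\psi(y)+O(1/\Lambda). \tag{12}$$
Dropping the last term changes every conditional variance, and hence $\bar J^*$, by $O(1/\Lambda)$.

**Part 2: exchangeable noise.** Take $n=n_0$ and $m_t=\bar m_{(x_t,1)}$. Make all other distributions absorbing.

To realize this chain, let a node's noise consist of the common seed and the node's rank in a uniformly random permutation. The node computes the next code point and takes the state at its rank in the sorted list of $n$ states with that distribution. This noise is exchangeable.

By (12), the normalized optimal cost is $\omega^2/4$ times that of the one-node network, up to $O(1/\Lambda)$.

**Part 3: noisy nodes.** Take $n=n_0^2\Lambda^2$ and $m_0=\bar m_{(x_0,1)}$. Given $m$, decode it as the $y=(x,j)$ whose code point is within $\omega/(3B\Lambda)$. Use a fixed default if there is none. Define the target
$$y'=\begin{cases}(x,0),&j=1,\\ \big(F(x,\;nm(1)\bmod L),\,1\big),&j=0.\end{cases}$$
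Every node draws its next state independently from $\bar m_{y'}$. Assumption 2 holds.

By Hoeffding's inequality, the next distribution leaves the decoding neighborhood of its target with probability $e^{-\Omega(\Lambda^2)}$. The count in state $1$ is binomial, so its law is unimodal with largest probability $O(n^{-1/2})$. Each residue modulo $L$ therefore has probability $1/L+O(n^{-1/2})$.

Condition the next-step law on the decoding neighborhood, and reweight the residues to be exactly uniform. Since $L\le\Lambda$ and $\sqrt n\ge\Lambda^2$, this changes the law by $O(1/\Lambda)$ in total variation. The laws of the first $t$ steps then change by $O(t/\Lambda)$. The optimal cost is a minimum, over strategies and estimators, of expected bounded losses. Hence $\bar J^*$ changes by $O(\Gamma/\Lambda)$.

In the modified network, the decoded states $x_t$ follow the one-node chain exactly. Each of $m_{2t-1}$ and $m_{2t}$ determines $x_t$. The law of the future depends only on $x_t$ and the parity of the time. Once the error in (12) is dropped, the data depend only on these two quantities as well, and they are constant at odd times. By (2), no other part of an observation affects the optimal cost.

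A collection at time $2t-1$ can be postponed to $2t$. It then reveals the same $x_t$ by the time it is needed, at a smaller discounted price. The problem is therefore the one-node problem with discount factor $\gamma^2$. Its normalized optimal cost is multiplied by
$$\frac{\omega^2\gamma}{4(1+\gamma)}.$$

**Part 4: parameters.** In both classes, the multiplier is known and is at least $\omega^2/12$ for $\gamma\ge1/2$. Let $(\theta',\beta')$ be $(\theta,\beta)$ times this multiplier. Choose
$$\Gamma=\Big\lceil\big(96N^2/(\omega^2\beta)\big)^{1/(1-\alpha)}\Big\rceil=2^{o(\nu)}.$$
Then Theorem 1 applies with either $\gamma$ or $\gamma^2$, and $\Gamma^{1-\alpha}\ge8/\beta'$.

Choose $\Lambda=2^{o(\nu)}$ so large that the errors above total at most $\beta'/8$. By (3), the network is a $(\theta',\beta')$-test. Finally, $n_0^{d-1}\le2^{\nu+o(\nu)}$, which gives the required bound on $n^{d_*}$ in both classes. ∎
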